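# EXACTNESS OF THE DUAL ESTIMATE FOR A POLYNOMIAL OF ONE VARIABLE: A PROOF BY A MAXIMAL DETERMINANT

Claude

*Autonomous unpublished manuscript*

UDC 519.8

Let $n\ge1$, and let $f^*$ be the minimum on the real line of a real monic polynomial of even degree,

$$P(t)=t^{2n}+\sum_{k=0}^{2n-1}a_kt^k. \tag{1}$$

Introduce variables $x=(x_1,\dots,x_n)$ for the powers of $t$, and put $x_0=1$ and $x(t)=(t,\dots,t^n)$. Finding $f^*$ then amounts to minimizing

$$K(x)=x_n^2+\sum_{k=1}^{n-1}a_{n+k}x_nx_k+\sum_{k=0}^{n}a_kx_k \tag{2}$$

subject to

$$R(p,q;r,s):=x_px_q-x_rx_s=0,\qquad p+q=r+s\le 2n-2,\quad p\ge q,\quad p>r\ge s, \tag{3}$$

where all indices lie between $0$ and $n$. The Lagrange function of this problem and its dual function are

$$L(x,\lambda)=K(x)+\sum\lambda(p,q;r,s)R(p,q;r,s),\qquad \psi(\lambda)=\inf_xL(x,\lambda).$$

Write $\Omega$ for the set of $\lambda$ at which the quadratic part of $L$ in $x$ is positive definite, and $\bar\Omega$ for the set at which it is non-negative definite. Since $L(x(t),\lambda)=P(t)$, we have

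$$\psi(\lambda)\le f^*\quad\text{for every }\lambda. \tag{4}$$

Shor [1, Theorem 3] proved that every polynomial (1) has the *ω-property*: the supremum of $\psi$ on $\bar\Omega$ equals $f^*$. His proof combines a theorem on shifting the origin with induction on the degree. The usual shorter proof uses the connection with sums of squares [2], and obtains two squares by factoring $P-f^*$ over the complex numbers (see [3, Theorem 2.1]).

Here all the squares come from one step: choosing $n+1$ points of a compact plane curve so as to maximize a determinant. The proof needs neither induction nor the fundamental theorem of algebra, and the multipliers it gives lie in $\Omega$ without any perturbation. The choice of points is Auerbach's device [4], and the resulting identity is known in interpolation theory [5]. Our contribution is the short derivation of that identity and its use for Shor's theorem. None of the cited results is assumed.

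We first describe the functions that occur as $L(\cdot,\lambda)$. This is the standard comparison of coefficients (cf. [1, Lemma 1] and the Gram matrix method [6]).

**THEOREM 1.** If $G(x)$ is a real polynomial of degree at most two and $G(x(t))\equiv P(t)$, then $G=L(\cdot,\lambda)$ for some $\lambda$.

**Proof.** Expand $G-K$ in the monomials $x_px_q$, $n\ge p\ge q\ge0$, and group them by $d=p+q$. Since $G-K$ vanishes at every $x(t)$, the coefficients in each group sum to zero. For $d=2n-1$ and $d=2n$ there is only one monomial, so its coefficient is zero. Every other group is a linear combination of differences of its monomials, and these differences are, up to sign, left sides of (3). Q.E.D.

It therefore suffices to write $P-\gamma$ as a sum of squares for each $\gamma<f^*$. Two examples suggest which squares to take.

I. Let $F$ be a positive definite quadratic form on the plane. Choose two vectors on the ellipse $F=1$ that span a parallelogram of largest area. They are conjugate semidiameters, so $F$ is the sum of the squares of the coordinates in this basis.

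II. Let $P(t)=t^4-2t^2$, so that $f^*=-1$ and $L=x_2^2-2x_2+\lambda(x_2-x_1^2)$. The points of $\Omega$ are $\lambda=2(1-c^2)$ with $c>1$, and for them

$$L=\gamma+(x_2-c^2)^2+(c^2-1)\left[(x_1-c)^2+(x_1+c)^2\right],\qquad \gamma=2c^2-3c^4.$$

Up to constant factors, $t^2-c^2$, $t-c$ and $t+c$ are the Lagrange interpolation polynomials for the nodes $\infty$, $-c$ and $c$. As $c\downarrow1$, the value $\psi=-c^4$ tends to $f^*$. The limit is attained at $\lambda=0\in\bar\Omega\setminus\Omega$.

The rule of Example I selects suitable nodes in every degree. We work with binary forms, so that a node at infinity needs no separate treatment. For $z=(s,t)\in\mathbb R^2$ put

$$v(z)=(s^n,s^{n-1}t,\dots,t^n).$$

A non-negative binary form that vanishes at $(a,b)\ne0$ has a *double zero* there, that is, it is divisible by $(bs-at)^2$. Otherwise it would change sign across the line $bs=at$.

**THEOREM 2 (on the maximal determinant).** Let $F$ be a real binary form of degree $2n$ that is positive away from the origin. There are linearly independent linear forms $\ell_0,\dots,\ell_n$ on $\mathbb R^{n+1}$ such that

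$$F(z)=\sum_{i=0}^n\ell_i(v(z))^2. \tag{5}$$

**Proof.** The curve $F=1$ is compact and meets every ray from the origin. Choose points $z_0,\dots,z_n$ on it that maximize

$$\left|\det\bigl(v(z_0),\dots,v(z_n)\bigr)\right|.$$

This is a Vandermonde determinant, nonzero exactly when no two of the points are proportional. Hence the chosen points are pairwise non-proportional and the vectors $v(z_i)$ form a basis. Let $\ell_i$ be the coordinate functions of this basis, and put $q_i(z)=\ell_i(v(z))$, so that $q_i(z_j)=\delta_{ij}$.

By Cramer's rule, replacing $z_i$ by $z$ multiplies the determinant by $q_i(z)$. Maximality gives $q_i^2\le1$ on the curve, so $q_i^2\le F$ everywhere by homogeneity. Thus, for each $i$, the form

$$F-\sum_{j}q_j^2=(F-q_i^2)-\sum_{j\ne i}q_j^2$$

is a difference of two non-negative forms that vanish at $z_i$, and therefore has a double zero at $z_i$. A binary form of degree $2n$ with $n+1$ pairwise non-proportional double zeros vanishes identically. Q.E.D.

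The main result now follows.

**THEOREM 3.** Every polynomial (1) has the ω-property. More precisely,

$$\sup_{\lambda\in\Omega}\psi(\lambda)=\max_{\lambda\in\bar\Omega}\psi(\lambda)=f^*.$$

**Proof.** Let $\gamma<f^*$. The form $F(s,t)=s^{2n}(P(t/s)-\gamma)$ is positive for $s\neq0$, and $F(0,t)=t^{2n}$. Apply Theorem 2 and put $s=1$ in (5). By Theorem 1, there is a $\lambda$ with

$$L(x,\lambda)=\gamma+\sum_{i=0}^n\ell_i(1,x)^2. \tag{6}$$

The quadratic part $\sum\ell_i(0,x)^2$ is positive definite because the $\ell_i$ are independent. So $\lambda\in\Omega$ and $\psi(\lambda)\ge\gamma$. Together with (4), this shows that the suprema of $\psi$ on $\Omega$ and on $\bar\Omega$ both equal $f^*$, which proves the ω-property.

To see that the latter supremum is attained, let $\gamma\uparrow f^*$. The inequalities $\ell_i(1,x(t))^2\le P(t)-\gamma$ at $t=0,1,\dots,n$ keep each $\ell_i$ bounded on a fixed basis of $\mathbb R^{n+1}$. Along a subsequence the $\ell_i$ therefore converge to forms $\ell_i^*$ with $P(t)=f^*+\sum\ell_i^*(1,x(t))^2$. By Theorem 1, $f^*+\sum\ell_i^*(1,x)^2=L(x,\lambda^*)$ for some $\lambda^*$. Then $\lambda^*\in\bar\Omega$, and $\psi(\lambda^*)=f^*$ by (4). Q.E.D.

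Three remarks close the paper.

1\. The shift theorem of [1], its binomial calculation, the quartic base case and the induction are all replaced by the proof of Theorem 2. That proof uses the existence of a maximum on a compact set, two elementary facts about determinants, and a count of real zeros.

The two-squares proof rests on the fundamental theorem of algebra. It gives a quadratic part of rank at most two, so for $n\ge3$ its multiplier never lies in $\Omega$, the set on which [1] defines the dual estimate. Shor's induction can also be shortened by running it directly on polynomials: subtract the minimum, divide by a squared linear factor, and repeat (see [3, Section 3] for a refinement). This too gives only a semidefinite form in general. Both routes need a further perturbation to reach $\Omega$, whereas (6) is definite as it stands and needs a limit only for attainment.

The simplification claimed is the removal of complex factorization, recursion and perturbation together. A reader who takes complex factorization for granted and wants only the statement about $\bar\Omega$ will find the two-squares proof at least as short.

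2\. Maximizing a determinant in order to bound the coordinate functions is the classical proof of Auerbach's lemma (see [4]). In interpolation theory the maximizers are called weighted Fekete points. Fejér [7] showed that, for the Fekete points of an interval, the squares of the Lagrange polynomials sum to at most one on that interval.

The closest earlier work known to us is that of Semmler and Wegert [5] on Blaschke products. Their formulas (9) and (19) are affine versions of our (5). They obtain the nodes as an equilibrium of charges in the field of the complex zeros of the polynomial, using Hermite interpolation, a Lamé equation and an energy estimate [5, Lemmas 3–6 and Theorem 2]. Their energy is essentially the negative logarithm of our determinant. Working on the curve $F=1$ removes the need for the estimate, and the inequality $q_i^2\le F$ replaces the calculations. Weighted Fekete points for a weight given in advance by a sum of squares are studied in [8].

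3\. Theorem 2 also shows when the maximum is attained in $\Omega$, which [1] calls the strong ω-property. This happens exactly when $P$ has a unique global minimizer $a$ and $P''(a)>0$. For $n=1$ both statements always hold, so let $n\ge2$.

Under the stated condition, $P-f^*=(t-a)^2Q$ with $Q$ monic and positive. Theorem 2 writes $Q$ as the sum of the squares of $n$ independent polynomials $q_i$ of degree less than $n$. The polynomials $(t-a)q_i$, together with $1$, are independent. Replacing $t^k$ by $x_k$ in the $(t-a)q_i$ therefore gives $n$ affine functions with independent linear parts. By Theorem 1, $f^*$ plus the sum of their squares is $L(x,\lambda)$ for some $\lambda\in\Omega$, and $\psi(\lambda)=f^*$.

Conversely, let $\lambda\in\Omega$ with $\psi(\lambda)=f^*$, and let $a$ minimize $P$. Then $x(a)$ minimizes $L(\cdot,\lambda)$, so $L(x,\lambda)-f^*\ge c\|x-x(a)\|^2$ for some $c>0$. Hence $P(t)-f^*\ge c(t-a)^2$, which gives both uniqueness and $P''(a)>0$.

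## LITERATURE CITED

1. N. Z. Shor, "An approach to obtaining global extremums in polynomial mathematical programming problems," Kibernetika, No. 5, 102–106 (1987).
2. N. Z. Shor, "Class of global minimum bounds of polynomial functions," Kibernetika, No. 6, 9–11 (1987); English translation in Cybernetics, **23**, 731–734 (1987).
3. V. Magron, M. Safey El Din, and M. Schweighofer, "Algorithms for weighted sums of squares decomposition of non-negative univariate polynomials," arXiv:1706.03941 (2017).
4. A. E. Taylor, "A geometric theorem and its application to biorthogonal systems," Bull. Amer. Math. Soc., **53**, 614–616 (1947).
5. G. Semmler and E. Wegert, "Finite Blaschke products with prescribed critical points, Stieltjes polynomials, and moment problems," arXiv:1703.01126 (2017).
6. M. D. Choi, T. Y. Lam, and B. Reznick, "Sums of squares of real polynomials," Proc. Sympos. Pure Math., **58**, Part 2, 103–126 (1995).
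7. L. Fejér, "Bestimmung derjenigen Abszissen eines Intervalles, für welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein möglichst kleines Maximum besitzt," Ann. Scuola Norm. Sup. Pisa (2), **1**, No. 3, 263–276 (1932).
8. L. Guo, A. Narayan, L. Yan, and T. Zhou, "Weighted approximate Fekete points: Sampling for least-squares polynomial approximation," arXiv:1708.01296 (2017).
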